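# Pixelwise Accuracy of Primal-Dual Fixed-Point based Langevin Algorithms for Total Variation Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unadjusted Langevin algorithms are widely used to compute pixelwise posterior statistics in imaging. For total variation (TV) deblurring, their known error bounds grow with the number of pixels, and the sharper ones need a strong convexity that common blurs do not provide. We consider two-dimensional periodic images, a Gaussian likelihood, data in a fixed bounded range, and any finitely supported blur kernel with nonzero sum. The blur may be singular. For all sufficiently large images and small step sizes $\delta\le\rho$, we prove that the law of any fixed number of pixels after $N$ steps is within $C\rho\log^C(1/\rho)+Ce^{-(N\delta)^c}$ of the exact posterior marginal in variation distance. The constants do not depend on the image size. One primal-dual fixed-point iteration per step, with primal step $\rho$, is sufficient, whether the dual variable is reset or warm-started. For anisotropic TV and $\delta=\rho$, the order in $\rho$ is optimal up to logarithms.

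## 1. Introduction

In Bayesian imaging the posterior distribution is usually reported through local quantities, such as the mean, the variance and a credible interval at each pixel. These are often computed by Langevin algorithms. The TV prior is not differentiable, so the gradient is commonly replaced by a proximity operator [1, 2], which must itself be computed iteratively.

Cai, Li and Zhang [3] proposed to stop this inner computation after $K$ steps of the primal-dual fixed-point (PDFP) method [4]. In their deblurring experiments $K=1$ gives posterior means as good as those from accurate inner solves, and the same parameter $\rho$ serves for different image sizes. Their error bound does not explain these findings. It grows with the dimension, tends to zero only as $K\to\infty$, and needs a strongly convex data term. It also needs $BB^T$ to be nonsingular, which fails when $B$ is the two-dimensional gradient. In addition, they reset the dual variable at every step so that the iterates remain Markov.

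Other analyses of non-smooth Langevin algorithms [5, 6, 7, 8] also measure the error on the whole image, and their bounds grow with its size. Among them, Xin and Zhang [8] obtain nearly linear dependence on the inverse accuracy, for a strongly convex data term and an exact proximity operator. Samplers with a persistent dual variable are studied in [9], where their continuous-time limit at a fixed step ratio is shown to be biased.

The work closest to ours is that of Chen, Cheng, Niles-Weed and Weare [10]. They found that low-dimensional marginals can be far less biased than the full law; see also [11, 12, 13]. To our knowledge, these results all concern smooth potentials and assume strong convexity or a functional inequality. For smoothed TV deblurring, [14] proves size-independent convergence of a blocked Metropolis sampler under a diagonal dominance condition.

We prove a local error bound for the non-smooth deblurring posterior itself, under the assumptions in the abstract (Theorem 4.7). It shows that $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ steps, each of cost linear in the number of pixels, give every pixel marginal to accuracy $\varepsilon$. The regularization strength is arbitrary, and no mixing condition is assumed. The proof has three ingredients.

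1. *Pixel values remain tight, uniformly in time and image size.* We subtract the noise and argue on parabolic regions, as is done for stochastic PDEs [15, 16]. The resulting energy estimate is critical in two dimensions, and an uncertainty principle of Donoho–Stark type [17] closes it.
2. *The Langevin diffusion forgets its starting point locally.* Visits to the kinks of the prior supply the curvature that the blur lacks. Here we adapt the time averaging of degenerate coefficients in [18, 19] and the finite propagation bounds used for spin systems [20].
3. *The discretization error is of first order although the drift is discontinuous.* We combine the weak error method of [21] with smoothing by the noise, as used in fixed dimension in [22, 23].

The paper is arranged as follows. Section 2 describes the posterior and collects preliminary facts, and Section 3 presents the algorithms. Section 4 contains the error analysis, Section 5 treats posterior means and sharpness, and Section 6 concludes. The longer proofs are in Appendix A.

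## 2. The total variation deblurring posterior

### 2.1. The model

Let $\Lambda=(\mathbb Z/n\mathbb Z)^2$, with graph distance $|i-j|$. For $x\in\mathbb R^\Lambda$ put
$$
(Ax)_i=\sum_k a_kx_{i-k},\qquad B_ix=(x_{i+(1,0)}-x_i,\;x_{i+(0,1)}-x_i),\qquad Bx=(B_ix)_{i\in\Lambda}.
$$
The kernel $a$ is supported within distance $r_0\ge1$ of the origin, and $\sum_ka_k\ne0$. Let $h$ be any norm on $\mathbb R^2$. The target is
$$
\pi(x)\propto e^{-U(x)},\qquad U(x)=f(x)+\sum_i h(B_ix),\qquad f(x)=\tfrac12\|Ax-y\|_2^2,\qquad \|y\|_\infty\le M. \tag{2.1}
$$
The noise level is absorbed into $a$ and $y$. The choices $h=\mu|\cdot|_1$ and $h=\mu|\cdot|_2$ give anisotropic and isotropic TV. For a uniform motion blur the Fourier transform $\hat a$ has zeros, so $U$ is not strongly convex uniformly in $n$.

### 2.2. Definitions and Propositions

Positive constants $C,c$ may change from line to line. They may depend on $a,h,M$, on the constant $L$ of Definition 3.1, and on the tail bounds of the starting points. They never depend on $n$, on the pixel, on time or on the step sizes. For $0<\rho\le1/4$ we write $X\lesssim Y$ if $X\le C\log^C(1/\rho)\,Y$.

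**Definition 2.1.** A family of real random variables $\xi$ is *light* if $\|\xi\|_{L^p}\le Cp^C$ for all $p\ge1$. Equivalently, $\mathbb P(|\xi|>s)\le Ce^{-s^c}$ for all $s>0$. A random image, or its law, is *tempered* if its pixels are light.

Splitting at $|\xi|=C\log^C(1/\rho)$ and using the Cauchy–Schwarz inequality gives
$$
\mathbb E|\xi G|\lesssim \mathbb E|G|+\rho\qquad\text{if $\xi$ is light and }\|G\|_{L^2}\le C/\rho. \tag{2.2}
$$

**Lemma 2.2.** *For every image $x$ and pixel $i$,*
$$
|x_i|\le C\Big(|(Ax)_i|+\sum_{|j-i|\le r_0}|B_jx|\Big). \tag{2.3}
$$
*For each $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$ and every $x$,*
$$
\|x\|_2\le C_\varepsilon\|Ax\|_2+\varepsilon\|x\|_1. \tag{2.4}
$$

*Proof.* For (2.3), write $(\sum_ka_k)x_i-(Ax)_i=\sum_ka_k(x_i-x_{i-k})$ and telescope along lattice paths.

The nonzero trigonometric polynomial $\hat a$ vanishes only on a null set. Choose $s>0$ so that the closed set $\{|\hat a|\le s\}$ has normalized measure less than $\varepsilon^2$. For large $n$ it contains at most $\varepsilon^2n^2$ discrete frequencies. Parseval's identity and $|\hat x|\le\|x\|_1$ then give $\|x\|_2^2\le s^{-2}\|Ax\|_2^2+\varepsilon^2\|x\|_1^2$. ∎

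We write $H_s=e^{s\Delta}$ for the heat semigroup in a bounded number of variables. Differentiating its kernel gives
$$
|\nabla^pH_sG|\le Cs^{-p/2}H_{2s}|G|,\qquad p=1,2. \tag{2.5}
$$

**Lemma 2.3.** *Let $g:\mathbb R^3\to\mathbb R$ be convex and $C$-Lipschitz, with bounded derivatives of all positive orders. Let $dZ_t=\beta_tdt+\sqrt2\,dW_t$, where $\beta$ is adapted and $\mathbb E|\beta_t|^2\le C$. Then*
$$
\sup_{z\in\mathbb R^3}\mathbb E\,\Delta g(Z_t+z)\le Ct^{-1/2},\qquad 0<t\le1.
$$
*The constant does not depend on $Z_0$ or on the higher derivatives of $g$.*

*Proof.* Let $G=\Delta g\ge0$, and call the left side $\alpha(t)$. By (2.5), $H_sG=\operatorname{div}H_s\nabla g\le Cs^{-1/2}$. Hence $\mathbb E[H_{2(t-s)}G(Z_s+z)^2]\le C(t-s)^{-1/2}\alpha(s)$. Itô's formula for $H_{t-s}G(Z_s+z)$, (2.5) and the Cauchy–Schwarz inequality yield
$$
\alpha(t)\le Ct^{-1/2}+C\int_0^t(t-s)^{-3/4}\alpha(s)^{1/2}ds.
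$$
The finite number $\alpha_*=\sup_{t\le1}\sqrt t\,\alpha(t)$ therefore satisfies $\alpha_*\le C+C\sqrt{\alpha_*}$. ∎

Let $\partial_rh(z)$ be the convex hull of $\bigcup_{|z'-z|\le r}\partial h(z')$, and let $\omega(z,r)\le C$ be its diameter.

**Lemma 2.4.** $\displaystyle \omega(z,r)\le\frac Cr\int_0^{r^2}\Delta H_sh(z)\,ds.$

*Proof.* Subtracting a supporting affine function at $z$ changes neither side, so we may assume $h\ge0=h(z)$. If $v\in\partial h(z')$ with $|z'-z|\le r$, then $h(z+w)\ge(\langle v,w\rangle-r|v|)_+$. Averaging over $w\sim\mathcal N(0,2r^2I)$ gives $cr|v|\le H_{r^2}h(z)$. The right side equals the integral in the statement. ∎

## 3. The PDFP based Langevin algorithms

### 3.1. The K-step algorithm with a cold or warm dual variable

Let $\Pi$ project each block of a dual vector onto $\partial h(0)$. The following is the algorithm ULA-PDFP of [3] with primal step $\gamma=\rho$, except that the dual initialization is left free.

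**Algorithm 1.** Fix $0<\delta\le\rho$ and $0<\lambda\le1/8$. For $q=0,1,\dots$:

1. Set $x^0=\theta_q$. Choose $K\ge1$ and a dual vector $v^0$ with blocks in $\partial h(0)$.
2. For $k=0,\dots,K-1$, compute
$$
v^{k+1}=\Pi\Big(v^k+\tfrac\lambda\rho B\big(\theta_q-\rho\nabla f(x^k)-\rho B^Tv^k\big)\Big),\qquad x^{k+1}=\theta_q-\rho\nabla f(x^k)-\rho B^Tv^{k+1}.
$$
3. Set $\theta_{q+1}=(1-\frac\delta\rho)\theta_q+\frac\delta\rho x^K+\sqrt{2\delta}\,\xi_q$, where $\xi_q\sim\mathcal N(0,I)$ is independent of the past.

Both $K$ and $v^0$ may depend on the past. The cold start is $v^0=0$. The warm start takes the last dual vector of the previous step.

### 3.2. Consistent chains

The analysis uses only one property of the inner solver. Put
$$
m_i(\theta)=\sum_je^{-|i-j|}\big(1+|(A\theta)_j|\big),
$$
so that $m_i\ge1$ and $m_j\le e^{|i-j|}m_i$.

**Definition 3.1.** Fix $L\ge1$. A vector $b$ is *consistent at* $\theta$ if $b=\nabla f(\tilde x)+B^Tv$, where for every $i$
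$$
|\tilde x_i-\theta_i|\le L\rho\,m_i(\theta),\qquad v_i\in\partial_{L\rho m_i(\theta)}h(B_i\theta).
$$
A *consistent chain* is a sequence $\theta_{q+1}=\theta_q-\delta b_q+\sqrt{2\delta}\,\xi_q$ with $0<\delta\le\rho$, where $b_q$ is determined by the past and is consistent at $\theta_q$.

A consistent vector satisfies $|b_i|\le Cm_i(\theta)$. A consistent chain need not be Markov.

**Lemma 3.2.** *For $\rho$ below a threshold depending only on $a$, Algorithm 1 is a consistent chain, with $L$ depending only on $a,h,M,\lambda$. The same holds for proximal ULA [1] and MYULA [2] with Moreau parameter $\rho$, and for the subgradient ULA.*

*Proof.* In Algorithm 1, $b_q=\nabla f(x^{K-1})+B^Tv^K$. Let $D_k=\max_i|x^k_i-\theta_{q,i}|/m_i(\theta_q)$. The dual blocks are bounded and $A$ has finite range, so $D_{k+1}\le C\rho+C_a\rho D_k$, with $C_a$ depending only on $a$. Thus $D_k\le2C\rho$ for all $k$ when $C_a\rho\le1/2$. The optimality condition for $\Pi$ gives $v_i^K\in\partial h(z_i)$, where
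$$
z_i=B_i\big(\theta_q-\rho\nabla f(x^{K-1})-\rho B^Tv^{K-1}\big)+\tfrac\rho\lambda\big(v_i^{K-1}-v_i^K\big).
$$
This point is within $L\rho m_i(\theta_q)$ of $B_i\theta_q$.

For proximal ULA, the proximal point satisfies $\tilde x=\theta_q-\rho\nabla f(\tilde x)-\rho B^Tv$ with $v_i\in\partial h(B_i\tilde x)$, and the same estimate applies. For MYULA, $\tilde x=\theta_q$ and $v_i\in\partial h(B_i(\theta_q-\rho B^Tv))$. The subgradient case is immediate. ∎

## 4. Convergence results

We compare the chain with a smooth diffusion. Let $h^\epsilon$ be the convolution of $h$ with a standard mollifier supported in the disc of radius $\epsilon$. Define $U^\epsilon$ and $\pi^\epsilon$ by putting $h^\epsilon$ in (2.1). An *admissible process* is a solution of
$$
dY_t=-b_t\,dt+\sqrt2\,dW_t
$$
of one of two kinds:

- the interpolation of a consistent chain, with $Y_{q\delta}=\theta_q$ and drift constant on each $[q\delta,(q+1)\delta)$, in which case we set $\underline t=\delta\lfloor t/\delta\rfloor$;
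- the diffusion with $b_t=\nabla U^\epsilon(Y_t)$ and $0<\epsilon\le\rho$, in which case we set $\underline t=t$.

In both cases $b_t$ is consistent at $Y_{\underline t}$.

We reserve $X$ for the diffusion with $\epsilon=\rho$. Its semigroup is $P_t$, and $J_t$ is its Jacobian with respect to the starting point. Convexity gives $\|J_t\|_{2\to2}\le1$. If $A_j$ denotes row $j$ of $A$, then
$$
\nabla^2U^\rho=\sum_jQ_j,\qquad Q_j(x)=A_j^TA_j+B_j^T\nabla^2h^\rho(B_jx)B_j.
$$
Each $Q_j$ is positive semidefinite, involves only pixels within distance $r_0$ of $j$, and has trace at most $C/\rho$.

The first lemma replaces the moment bounds that usually come from strong convexity. We measure the size of an image near pixel $i$ by
$$
\nu_i(x)=\max_j\big(|x_j|-\sqrt{|j-i|}\big).
$$

**Lemma 4.1.** *There are $n_0$, $R_0\ge2$ and $\rho_0\in(0,1/4]$, depending only on $a,h,M,L$, with the following property. Let $n\ge n_0$, $\rho\le\rho_0$, $R\ge R_0$ and $T\ge0$. If an admissible process starts at a point with $R_0\nu_i(Y_0)\le\sqrt{R^2+T}$, then with probability at least $1-Ce^{-R^c}$,*
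$$
|Y_T(j)|\le6(R+|j-i|)^2\quad\text{for all }j.
$$

*Proof.* See Appendix A.1. ∎

From now on $n\ge n_0$ and $\rho\le\rho_0$. Put $\kappa(t)=1+t^{-1/2}$.

**Lemma 4.2.** *Let $Y$ be admissible, with tempered start.*

1. *The variables $Y_t(j)$ and $b_t(j)$ are light. The laws $\pi^\epsilon$ and $\pi$ are tempered.*
2. *For $t\ge1$, $x\in\mathbb R^\Lambda$ and $r>0$, we have $\mathbb E\operatorname{tr}Q_j(Y_t+x)\le C$ and $\mathbb E\,\omega(B_jY_t,r)\le Cr$.*
3. *For all $t>0$, $\|P_t\operatorname{tr}Q_j\|_\infty\le C\kappa(t)$.*

*Proof.* (1) A union bound shows that $\nu_i(Y_0)$ is light. Lemma 4.1, applied conditionally on the start, shows that $Y_t(i)$ is light. So are $m_i(Y_t)$ and $b_t(i)$. The diffusion started at $0$ converges in law to $\pi^\epsilon$ [24], and $\pi^\epsilon\to\pi$ as $\epsilon\to0$ for fixed $n$. The moment bounds pass to both limits.

(2) Apply Lemma 2.3 on $[t-1,t]$ to the three pixels in $B_j$, with $g=h^\rho\circ B_j$ and with $g=(H_sh)\circ B_j$. For the second claim, use also $B_jB_j^T\succeq I$ and Lemma 2.4.

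(3) Write $X_t=\bar x_t+Z_t$, where $\dot{\bar x}=-\nabla f(\bar x)$ and $\bar x_0=X_0$ is deterministic. The drift of $Z$ is $-A^TAZ$ plus a vector with bounded entries. Gronwall's inequality gives $\max_j\|Z_t(j)\|_{L^2}\le C$ for $t\le1$, whatever $X_0$ is. Lemma 2.3 gives the claim for $t\le1$, and the semigroup property extends it. ∎

Truncating as in (2.2), part (2) gives, for any light $\xi$,
$$
\mathbb E\,\omega(B_jY_t,r|\xi|)\lesssim r,\qquad t\ge1,\quad r\ge\rho. \tag{4.1}
$$

Although the Hessian can be as large as $1/\rho$, influence travels at a speed independent of $\rho$. A *test function on* a nonempty set $S\subset\Lambda$ is a smooth function $\phi$ of $(x_i)_{i\in S}$, with bounded derivatives and $|\phi|\le1$.

**Lemma 4.3.** *For every starting point, $\mathbb E|J_t(l,k)|\le\kappa(t)e^{Ct-|l-k|}$. If $\phi$ is a test function on $S$ and $u_t=P_t\phi$, then*
$$
\sum_k\|\partial_ku_t\|_\infty\le C|S|\kappa(t)(1+t)^2,\qquad \sum_{k,l}\|\partial_{kl}u_t\|_\infty\lesssim|S|^2\kappa(t)^2(1+t)^4.
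$$

*Proof.* See Appendix A.2. ∎

Next we show that the prior supplies curvature at each pixel with a fixed positive probability.

**Lemma 4.4.** *Let $\tau\ge1$, and let $X$ start at a point with $R_0\nu_i(X_0)\le\sqrt\tau$. For each unit vector $e\in\mathbb R^2$,*
$$
\mathbb P\Big(\int_0^\tau e^T\nabla^2h^\rho(B_iX_s)e\,ds\ge c\Big)\ge c.
$$

*Proof.* See Appendix A.3. ∎

Together with the likelihood, this curvature makes the diffusion forget its start.

**Theorem 4.5.** *Let $X$ and $X'$ have tempered starting points and be driven by the same Brownian motion. Then*
$$
\max_i\mathbb E|X_T(i)-X'_T(i)|\le Ce^{-T^c},\qquad T\ge0.
$$

*Proof.* See Appendix A.4. ∎

The gradient changes by about $\sqrt\rho$ in $L^1$ during one step. The next lemma gains a second factor $\sqrt\rho$ from cancellation.

**Lemma 4.6.** *Let $Y$ be admissible with tempered start, and let $t\ge3$. For every pixel $j$ and every $C^1$ function $\psi$ that is bounded together with its gradient,*
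$$
\Big|\mathbb E\,\psi(Y_t)\big(\partial_jU^\rho(Y_t)-\partial_jU^\rho(Y_{\underline t})\big)\Big|\lesssim\rho\Big(\|\psi\|_\infty+\sum_l\|\partial_l\psi\|_\infty\Big).
$$

*Proof.* See Appendix A.5. ∎

We can now state the main result. A subscript $S$ denotes the marginal on $S$, and $d_{\rm var}$ is the variation distance between probability measures.

**Theorem 4.7.** *Let $\pi$ be the posterior (2.1), with a finitely supported kernel of nonzero sum and $\|y\|_\infty\le M$. Let $n\ge n_0$ and $0<\delta\le\rho\le\rho_0$. Let $(\theta_q)$ be a consistent chain with tempered start, for example with $\|\theta_0\|_\infty\le M$. Then for all $S\subset\Lambda$ and $N\ge0$,*
$$
d_{\rm var}\big(\operatorname{Law}(\theta_N)_S,\pi_S\big)\le C|S|^2\Big(\rho\log^C(1/\rho)+e^{-(N\delta)^c}\Big).
$$
*The constants do not depend on $n$. In particular, the bound holds for Algorithm 1, uniformly over $K\ge1$ and over the dual initialization.*

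*Proof.* See Appendix A.6. ∎

The comparison is with the exact posterior, so the smoothing error is included. For fixed $|S|$, accuracy $\varepsilon$ is reached with $K=1$, $\delta=\rho=\varepsilon/\log^{O(1)}(1/\varepsilon)$ and $N=\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$.

## 5. Posterior means and sharpness

In practice, pixel means, variances and coverage probabilities are estimated from a single run. The accuracy of these estimates is also independent of the image size.

**Corollary 5.1.** *Under the assumptions of Theorem 4.7, let $\phi(x)=\varphi(x_i)$, where $\varphi$ is measurable and $|\varphi(s)|\le1+s^2$. There is a burn-in $N_0\lesssim1/\delta$ such that $|\mathbb E\phi(\theta_q)-\pi(\phi)|\lesssim\rho$ for all $q\ge N_0$, and*
$$
\mathbb E\Big|\frac1N\sum_{q=N_0}^{N_0+N-1}\phi(\theta_q)-\pi(\phi)\Big|\lesssim\rho+\frac1{\sqrt{N\delta}}.
$$

*Proof.* For the first claim, truncate $\phi$ at $C\log^C(1/\rho)$ and use Lemma 4.2(1) and Theorem 4.7.

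Let $\mathcal F_q$ be the past at step $q$, and put $E_q=\mathbb E[\phi(\theta_{q+N_0})\mid\mathcal F_q]-\pi(\phi)$. Reweight the probability by a density proportional to $2+\operatorname{sign}E_q$. This density is $\mathcal F_q$-measurable and at most $3$. The chain restarted at step $q$ is therefore still consistent, and its start is tempered uniformly in $q$. After enlarging $N_0$, the first claim gives $|\mathbb E(2+\operatorname{sign}E_q)E_q|\lesssim\rho$ and $|\mathbb EE_q|\lesssim\rho$. Hence $\mathbb E|E_q|\lesssim\rho$.

The remainders $\phi(\theta_{q+N_0})-\pi(\phi)-E_q$ are centered, have bounded variance, and are uncorrelated at lags of at least $N_0$. Their average has $L^2$ norm at most $C\sqrt{N_0/N}$. ∎

For anisotropic TV the exponent in Theorem 4.7 cannot be improved, even by solving the subproblem exactly.

**Proposition 5.2.** *Let $h=\mu|\cdot|_1$. Fix $n\ge3$, the data, and a pair $S=\{i,j\}$ of adjacent pixels. There is $c'>0$, which may depend on this posterior, such that for all small $\delta$ and every $\theta=\theta'+\sqrt{2\delta}\,\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $\theta'$,*
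$$
d_{\rm var}\big(\operatorname{Law}(\theta)_S,\pi_S\big)\ge c'\delta/\log(1/\delta).
$$

*Proof.* The distribution $\partial_{ii}\pi$ is an integrable function minus four finite positive measures, carried by the hyperplanes $x_i=x_k$ with $k$ adjacent to $i$. Its image under $x\mapsto x_i-x_j$ is absolutely continuous, except for a negative atom at zero that comes from $k=j$. Integration by parts and the Riemann–Lebesgue lemma show that $s^2\,\mathbb E_\pi\cos(s(x_i-x_j))$ has a positive limit as $s\to\infty$. On the other hand, $|\mathbb E\cos(s(\theta_i-\theta_j))|\le e^{-2\delta s^2}$. Take $s^2=\delta^{-1}\log(1/\delta)$. ∎

## 6. Conclusion

For two-dimensional periodic TV deblurring with bounded data, one PDFP iteration per Langevin step gives pixelwise error of first order, up to logarithms. Neither the step size nor the number of steps has to change as the image grows. The blur need not be invertible, and the dual variable may be carried from step to step.

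We have not estimated how the constants depend on the kernel, the regularization strength or the data range. The theorem does not cover tomography, three-dimensional images or the Metropolis-adjusted algorithm. It also gives no size-independent bound for data whose range grows with $n$, as it slowly does under unclipped Gaussian noise.

## Appendix A. Proofs

### A.1. Lemma 4.1

Fix $i$. For $r\ge1$ put $\eta_j=e^{-|j-i|/r}$ and $[x]_r=\|\eta x\|_2$. This norm increases with $r$, and $[\mathbf 1]_r\le Cr$. For $r\ge2$, matrices with entries $O(e^{-|j-k|})$ are uniformly bounded in it. In particular $[m(\theta)]_r\le C(r+[A\theta]_r)$.

*Step 1: removing the noise.* Let $Z_0=0$ and, at each pixel,
$$
dZ_t=-c_0\tanh(Z_t)\,dt+\sqrt2\,dW_t.
$$
The constant $c_0\in(0,1]$ is chosen in Step 3 and depends only on $a$ and $h$. The stationary density of one coordinate is proportional to $(\cosh z)^{-c_0}$. Coupling with a stationary copy $Z'$ driven by the same noise gives $|Z_t|\le|Z'_t|+|Z_0'|$. So the suprema $\bar Z_j$ of $|Z_t(j)|$ over any unit time interval are independent, with uniformly exponential tails.

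The probability that $\eta_j\bar Z_j^2>\sqrt r$ for some $j$ is at most $Cr^2e^{-cr^{1/4}}$. The sum $\sum_j\min(\eta_j^2\bar Z_j^2,\eta_j\sqrt r)$ has mean at most $Cr^2$. By Hoeffding's inequality it exceeds its mean by $r^2$ with probability at most $e^{-cr}$. Take a union bound over integers $r\ge R$, and over $r^2+2$ time intervals for each. With probability at least $1-Ce^{-R^c}$,
$$
[Z_t]_r\le Cr\qquad\text{for all real } r\ge R\text{ and } t\in[0,T]\text{ with }t\ge T-r^2-1. \tag{A.1}
$$
We work on this event. The process $\zeta=Y-Z$ is piecewise $C^1$, with $\dot\zeta_t=-b_t+c_0\tanh Z_t$.

*Step 2: a barrier.* We claim that
$$
[\zeta_t]_r<r^2\qquad\text{for } t\in[0,T]\text{ and }r\ge\sqrt{R^2+T-t}. \tag{A.2}
$$
For large $R_0$, (A.1) and (A.2) give $[Y_T]_r\le2r^2$ for all $r\ge R$. Taking $r=R+|j-i|$ then proves the lemma.

At $t=0$ we have $[Y_0]_r\le Cr\nu_i(Y_0)+Cr^{3/2}<r^2$ if $R_0$ is large. Suppose that (A.2) fails. The set of failing pairs $(t,r)$ is compact, because $\zeta$ is bounded on $[0,T]$. Choose one with the least $t$, so that $t>0$. By continuity,
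$$
[\zeta_t]_r=r^2,\qquad[\zeta_t]_{2r}\le4r^2. \tag{A.3}
$$
For $s<t$, (A.2) at radius $\sqrt{r^2+t-s}$ gives $[\zeta_s]_r<r^2+t-s$. Thus the left derivative of $[\zeta_s]_r^2$ at $t$ is at least $-2r^2$. Writing $\zeta=\zeta_t$, $z=\eta^2\zeta$ and $b=b_{t-}$, we obtain
$$
\langle z,b\rangle\le r^2+c_0\|z\|_1. \tag{A.4}
$$

*Step 3: the contradiction.* Put $\alpha=[A\zeta]_r$ and $\beta=\sum_j\eta_j^2|B_j\zeta|$. The vector $b=\nabla f(\tilde x)+B^Tv$ is consistent at $\theta=Y_{t'}$ for some $t'\in[t-\rho,t]$. By (A.1),
$$
[\theta-\zeta]_r\le Cr+C\rho[m(\theta)]_r,\qquad[m(\theta)]_r\le C\big(r+\alpha+[\theta-\zeta]_r\big).
$$
For small $\rho_0$ it follows that $[m(\theta)]_r\le C(r+\alpha)$. Hence $v_j\in\partial_{e_j}h(B_j\zeta)$ for radii $e_j$ such that
$$
[\tilde x-\zeta]_r+[e]_r\le C(r+\rho\alpha).
$$
Since $h$ is a norm, $\langle v_j,B_j\zeta\rangle\ge c_h|B_j\zeta|-Ce_j$, where $c_h=\min_{|w|=1}h(w)$.

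Over bounded distances the weights change by a factor $1+O(1/r)$. Therefore $Az=\eta^2(A\zeta+p)$ and $B_jz=\eta_j^2(B_j\zeta+p'_j)$, with $[p]_r+[p']_r\le C[\zeta]_r/r=Cr$. For small $\rho_0$, the Cauchy–Schwarz and Young inequalities give
$$
\langle z,b\rangle=\langle Az,A\tilde x-y\rangle+\sum_j\langle B_jz,v_j\rangle\ge\tfrac12\alpha^2+c_h\beta-Cr^2.
$$
By (2.3), $\|z\|_1\le C_a(r\alpha+\beta)$, where $C_a$ depends only on $a$. Choose $c_0\le c_h/(2C_a)$. Then (A.4) implies $\alpha\le Cr$ and $\beta\le Cr^2$, so
$$
\|Az\|_2\le C_1r,\qquad\|z\|_1\le C_1r^2,
$$
with $C_1$ independent of $n_0$ and $R_0$. On the other hand, Hölder's inequality and (A.3) give
$$
\|z\|_2=[\zeta]_{r/2}\ge[\zeta]_r^3/[\zeta]_{2r}^2\ge r^2/16.
$$
Apply (2.4) with $\varepsilon=1/(32C_1)$, and take $n_0\ge\max(n_\varepsilon,3)$. It gives $r\le32C_\varepsilon C_1$, which is false when $R_0$ is large. ∎

### A.2. Lemma 4.3

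We start with an elementary fact. Suppose $0\le\alpha_k(t)\le\kappa(t)$ for all $k$, and
$$
\alpha_k(t)\le C\int_0^t\kappa(s)\sum_{|j-k|\le2r_0}\alpha_j(t-s)\,ds\qquad\text{for }k\notin S. \tag{A.5}
$$
Then, for a constant $C_2$,
$$
\alpha_k(t)\le\kappa(t)\Theta_k(t),\qquad\Theta_k(t)=\min\{1,e^{C_2t-\operatorname{dist}(k,S)}\}. \tag{A.6}
$$
Indeed, the supremum $\alpha_*$ of $\alpha_k(t)e^{\operatorname{dist}(k,S)-C_2t}/\kappa(t)$ is finite. For $C_2\ge1$, splitting at $t/2$ shows that
$$
\int_0^t\kappa(s)\kappa(t-s)e^{-C_2s}ds\le CC_2^{-1/2}\kappa(t).
$$
Thus $\alpha_*\le\max(1,\alpha_*/2)$ for large $C_2$, which proves (A.6).

By Lemma 4.2(3), $P_s|\partial_{jk}U^\rho|\le C\kappa(s)$. These entries vanish for $|j-k|>2r_0$. If $J_{s,t}$ is the Jacobian from time $s$ to time $t$, then
$$
J_t=I-\int_0^tJ_{s,t}\nabla^2U^\rho(X_s)\,ds.
$$
By the Markov property, $\alpha_k(t)=\sup_{X_0}\mathbb E|J_t(l,k)|$ satisfies (A.5) with $S=\{l\}$. This proves the first claim.

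For bounded $G$, the Bismut–Elworthy–Li formula [25] reads
$$
\partial_lP_sG=s^{-1/2}\,\mathbb E[\xi\,G(X_s)],\qquad\xi=(2s)^{-1/2}\int_0^s\langle J_re_l,dW_r\rangle, \tag{A.7}
$$
where $e_l$ is the $l$-th coordinate vector. Since $\|J_r\|_{2\to2}\le1$, the variable $\xi$ is light and $\mathbb E\xi^2\le1/2$. In particular $\|\partial_ku_t\|_\infty\le\kappa(t)$. Differentiating the backward equation gives, for $0\le s\le t$,
$$
\partial_ku_t=P_s\partial_ku_{t-s}-\int_0^sP_r\Big(\sum_j\partial_{jk}U^\rho\,\partial_ju_{t-r}\Big)dr. \tag{A.8}
$$
With $s=t$ this yields (A.5) for $\alpha_k(t)=\|\partial_ku_t\|_\infty$. The second claim follows from (A.6) and $\sum_k\Theta_k(t)^{1/2}\le C|S|(1+t)^2$.

Finally take $s=\min(1,t/2)$ in (A.8), and differentiate using (A.7). By (2.2), $\mathbb E|\xi\,\partial_{jk}U^\rho(X_r)|\lesssim\min(r^{-1/2},\rho^{-1})$ for $r\le1$. Therefore
$$
\|\partial_{kl}u_t\|_\infty\lesssim\kappa(t)\Theta_k(t)\Big(\kappa(t)+\int_0^1r^{-1/2}\min(r^{-1/2},\rho^{-1})\,dr\Big)\lesssim\kappa(t)^2\Theta_k(t).
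$$
By symmetry in $k$ and $l$, we may replace $\Theta_k$ by $(\Theta_k\Theta_l)^{1/2}$. Summing proves the last claim. ∎

### A.3. Lemma 4.4

Apply Lemma 4.1 with $T=\tau-1$ and a large constant $R$. With probability at least $1/2$, $|X_{\tau-1}(j)|\le C(1+|j-i|)^2$ for all $j$. It therefore suffices to treat one unit of time from such a point.

Let $\tilde X$ solve the same equation with the drift of the three pixels in $B_i$ removed. Gronwall's inequality bounds $\max_j(1+|j-i|)^{-2}\|\tilde X_s(j)\|_{L^2}$ by a constant for $s\le1$. By Girsanov's theorem, the path laws satisfy $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le C$.

The process $B_i\tilde X$ is a nondegenerate planar Brownian motion with a bounded starting point. Put $I=\int_0^1\partial_{ee}h^\rho(B_i\tilde X_s)\,ds$, and consider the rectangle
$$
D=\{z:|z\cdot e|\le C,\ |z\cdot e^\perp|\le1\}.
$$
The function $h^\rho$ is convex and $|h^\rho-h|\le C$. If $D$ is long enough, then $\partial_eh^\rho\ge c$ at one end and $\partial_eh^\rho\le-c$ at the other. Hence $\int_D\partial_{ee}h^\rho\ge c$. For $s\in[1/2,1]$ the density of $B_i\tilde X_s$ is at least $c$ on $D$, so $\tilde{\mathbb E}I\ge c$.

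By Lemma 2.3, $\tilde{\mathbb E}I\le C$ from every starting point. The Markov property then gives $\tilde{\mathbb E}I^2\le2C^2$. By the Paley–Zygmund inequality, the path event $E=\{I\ge c\}$ has $\tilde{\mathbb P}(E)\ge c$. The entropy inequality
$$
\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2
$$
now gives $\mathbb P(E)\ge c$. ∎

### A.4. Theorem 4.5

Assume $T\ge1$ and put $\tau=T^{1/4}$. Fix $k$ and let $w_t=J_te_k$, for a tempered start. We first show that
$$
\mathbb E\|w_T\|_2^2\le Ce^{-T^c}. \tag{A.9}
$$
Consider an interval $[t,t+\tau]\subset[0,T]$ with $t\in\tau\mathbb Z$, and define
$$
D_j=\int_t^{t+\tau}w_s^TQ_j(X_s)w_s\,ds,\qquad G_j=\int_t^{t+\tau}\operatorname{tr}Q_j(X_s)\,ds.
$$
Let $\bar D_i$ and $\bar G_i$ be their sums over $|j-i|\le2r_0$. Since $\dot w=-\sum_jQ_jw$,
$$
\|w_t\|_2^2-\|w_{t+\tau}\|_2^2=2\sum_jD_j.
$$
The inequality $|Q_jw|^2\le(\operatorname{tr}Q_j)\,w^TQ_jw$ gives $|w_s(l)-w_t(l)|\le\sum_{|j-l|\le r_0}(G_jD_j)^{1/2}$ on the interval. Consequently
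$$
\int_t^{t+\tau}w_t^TQ_i(X_s)w_t\,ds\le C(1+\bar G_i)^2\bar D_i. \tag{A.10}
$$

Call $i$ *good* if $R_0\nu_i(X_t)\le\sqrt\tau$, and condition on the past $\mathcal F_t$. For good $i$, apply Lemma 4.4 with $e$ parallel to $B_iw_t$. With probability at least $c$, the left side of (A.10) is at least $c(|(Aw_t)_i|^2+|B_iw_t|^2)$. By Lemma 4.2(3) and Markov's inequality, we may also require $\bar G_i\le C\tau$ while losing at most half of this probability. Thus
$$
|(Aw_t)_i|^2+|B_iw_t|^2\le C\tau^2\,\mathbb E[\bar D_i\mid\mathcal F_t]\qquad\text{for good }i.
$$

Since $X_t$ is tempered, each pixel fails to be good with probability at most $Ce^{-\tau^c}$. By $\|w_t\|_2\le1$ and Lemma 4.3, the expected sum of $|(Aw_t)_i|^2+|B_iw_t|^2$ over such pixels is at most
$$
C\sum_i\min\{e^{-\tau^c},e^{CT-|i-k|}\}\le Ce^{-T^c}.
$$
Sum over all pixels and use (2.3). With $\sigma(t)=\mathbb E\|w_t\|_2^2$, we obtain
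$$
\sigma(t)\le C\tau^2\big(\sigma(t)-\sigma(t+\tau)\big)+Ce^{-T^c}.
$$
The function $\sigma$ is nonincreasing. Iterating over $\lfloor T/\tau\rfloor$ intervals gives $\sigma(T)\le e^{-cT/\tau^3}+Ce^{-T^c}$, which is (A.9).

Now interpolate linearly between $X_0$ and $X_0'$. The intermediate starting points are uniformly tempered. By the Cauchy–Schwarz inequality, (A.9) and Lemma 4.3,
$$
\mathbb E|X_T(i)-X_T'(i)|\le C\sum_k\min\{e^{-T^c},e^{CT-|i-k|}\}^{1/2}\le Ce^{-T^{c}},
$$
with a smaller $c$ in the last expression. ∎

### A.5. Lemma 4.6

The function $F=\partial_jU^\rho$ depends on a bounded number of pixels, and $|\nabla F|\le C\sum_{|i-j|\le r_0}\operatorname{tr}Q_i$. Let $H_s$ act on these pixels. We write $\Psi$ for any average of translates of this upper bound. By Lemma 4.2(2),
$$
\Psi\le C/\rho,\qquad\mathbb E\Psi(Y_s)\le C\quad(s\ge1).
$$
For $s\in[t-1,t]$ define
$$
G_s=H_{t-s}F(Y_s)-H_{(\underline t-s)_+}F(Y_{s\wedge\underline t}).
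$$
Then $G_t=F(Y_t)-F(Y_{\underline t})$. By Itô's formula, $dG_s=\Gamma_s\cdot dY_s$, where
$$
\Gamma_s=\nabla H_{t-s}F(Y_s)-\mathbf 1_{s<\underline t}\,\nabla H_{\underline t-s}F(Y_s).
$$Always $|\Gamma_s|\le2\Psi(Y_s)$. When $t-s\ge2\rho$, the identity $H_{t-s}-H_{\underline t-s}=\int_{\underline t-s}^{t-s}\Delta H_r\,dr$ and (2.5) give
$$
|\Gamma_s|\le\frac{C\rho}{t-s}\Psi(Y_s),\qquad|G_s|\le\frac{C\rho}{\sqrt{t-s}}\Psi(Y_s). \tag{A.11}
$$
Since the drift is light, (2.2) yields
$$
\mathbb E\int_{t-1}^t|\Gamma_s\cdot b_s|\,ds\lesssim\rho. \tag{A.12}
$$
The variables $(Y_t(l)-Y_s(l))/\sqrt{t-s}$ are light for $0<t-s\le1$. Together with (4.1), this gives
$$
\mathbb E|G_t|\lesssim\sqrt\rho. \tag{A.13}
$$

Put $s_0=t$ and $s_k=t-2^k\rho$ for $1\le k\le k_*$, where $2^{k_*}\rho\in(1/2,1]$. Let
$$
I_k=\sqrt2\int_{s_k}^{s_{k-1}}\Gamma_s\cdot dW_s.
$$
Then $\|I_k\|_{L^2}\le C/\rho$. Moreover, $I_k$ equals $G_{s_{k-1}}-G_{s_k}$ plus a drift integral, so (A.11)–(A.13) imply $\mathbb E|I_k|\lesssim\rho(2^k\rho)^{-1/2}$. The martingale property and (2.2) now give
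$$
|\mathbb E\,\psi(Y_t)I_k|=\big|\mathbb E\big(\psi(Y_t)-\psi(Y_{s_k})\big)I_k\big|\le\sum_l\|\partial_l\psi\|_\infty\,\mathbb E\big[|Y_t(l)-Y_{s_k}(l)|\,|I_k|\big]\lesssim\rho\sum_l\|\partial_l\psi\|_\infty.
$$
By (A.11) and (A.12), $\mathbb E|G_t-\sum_kI_k|\lesssim\rho$. There are $O(\log(1/\rho))$ terms in the sum, and the lemma follows. ∎

### A.6. Theorem 4.7

Let $Y$ be admissible with tempered start, and let $t_1\ge4$. Take a test function $\phi$ on $S$, and put
$$
u_t=P_t\phi,\qquad T=\min\{t_1-3,\log^{C_3}(1/\rho)\},\qquad t_0=t_1-T.
$$
Apply Theorem 4.5 at time $T-1$, with starting laws $\operatorname{Law}(Y_{t_0})$ and $\pi^\rho$. Since $\sum_k\|\partial_ku_1\|_\infty\le C|S|$, for large $C_3$ we obtain
$$
|\mathbb Eu_T(Y_{t_0})-\pi^\rho(\phi)|\le C|S|e^{-T^c}\le C|S|\big(\rho+e^{-t_1^c}\big). \tag{A.14}
$$
Itô's formula gives
$$
\mathbb E\phi(Y_{t_1})-\mathbb Eu_T(Y_{t_0})=\int_{t_0}^{t_1}\sum_j\mathbb E\Big[\partial_ju_{t_1-t}(Y_t)\big(\partial_jU^\rho(Y_t)-b_t(j)\big)\Big]dt. \tag{A.15}
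$$
Add and subtract $\partial_jU^\rho(Y_{\underline t})$ in the integrand. Consistency and (4.1) imply
$$
\mathbb E|\partial_jU^\rho(Y_{\underline t})-b_t(j)|\le C\rho\,\mathbb Em_j(Y_{\underline t})+C\sum_{|i-j|\le1}\mathbb E\,\omega\big(B_iY_{\underline t},L\rho m_i(Y_{\underline t})\big)\lesssim\rho.
$$
For the remaining difference, use Lemma 4.6 when $t_1-t\ge\rho$, and (A.13) otherwise. By Lemma 4.3, the absolute value of (A.15) is
$$
\lesssim|S|^2(1+T)^4\Big(\rho\int_0^T\kappa(s)\,ds+\rho\int_\rho^T\kappa(s)^2ds+\sqrt\rho\int_0^\rho\kappa(s)\,ds\Big)\lesssim|S|^2\rho.
$$
Combining this with (A.14),
$$
|\mathbb E\phi(Y_{t_1})-\pi^\rho(\phi)|\le C|S|^2\Big(\rho\log^C(1/\rho)+e^{-t_1^c}\Big). \tag{A.16}
$$

First apply (A.16) to the stationary diffusion with potential $U^\epsilon$. Let $t_1\to\infty$ and then $\epsilon\to0$, with $n$ fixed. This gives $|\pi(\phi)-\pi^\rho(\phi)|\lesssim|S|^2\rho$.

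Next apply (A.16) to the interpolated chain, with $t_1=N\delta$. The triangle inequality and a supremum over test functions prove the theorem for $N\delta\ge4$. For $N\delta<4$ the bound holds after increasing $C$. The statement about Algorithm 1 follows from Lemma 3.2, after decreasing $\rho_0$ if necessary. ∎
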